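\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fK}{\mathfrak K}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
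\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Error floors of symmetrizable arbitrarily varying quantum channels
under limited entanglement assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrarily varying quantum channel which is symmetrizable at all
blocklengths has unassisted capacity zero, although its entanglement-assisted
capacity may be positive. We ask how reliable a limited amount of entanglement
can make such a channel. We prove that every code with at least two messages
has maximal error at least $\frac12(1-\sqrt{1-\tr\rho^2})$, where $\rho$ is the
receiver's part of the shared state. For pure states of Schmidt rank $L$ this
gives the floor $\frac12(1-\sqrt{1-1/L})>\frac1{4L}$, and for each $L$ some
channel attains it. For finite classical channels with symmetrizability of
order $\ell\ge1$, at positive rates below the random coding capacity, we show
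that the least error in the limit of large blocklengths is $\frac{\ell}{4L}$ to
leading order in $L$, and exactly $\frac1{4L-2}$ if $\ell=1$. At such rates, one
ebit reduces the error on the binary adder channel to $\frac16$, while one
shared random bit cannot reduce it below $\frac14$.
\end{abstract}

\section{Introduction}

In an arbitrarily varying quantum channel (AVQC), a jammer selects the channel
map for each use from a given set. If the AVQC is symmetrizable, the jammer can
pose as a second sender, and the receiver cannot tell the true message from the
forged one. Boche, Jan\ss en and Kaltenstadler \cite{bjk} showed that shared
entanglement removes this obstruction. The entanglement-assisted capacity of the
AVQC generated by a set $\fI$ is
\[
 C^{AV}_{EA}(\fI)=\sup_\rho\ \inf_{\cN\in\conv(\fI)}I(\rho,\cN),
\]
with $I$ the quantum mutual information, whether or not $\fI$ is symmetrizable.

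Their codes use entanglement in two ways. One part of the shared state is fed
coherently into the channel and raises the rate. A second part, of exponentially
large Schmidt rank, is simply measured. It supplies a classical key against the
jammer, which keeps the error exponentially small. It is natural to ask whether
this second part is well spent:
\begin{quote}
How small can a shared state of Schmidt rank $L$ make the error on a
symmetrizable AVQC?
\end{quote}

A classical key with $L$ values leaves an error of at least $1/(2L)$, because
the jammer can guess the key. For entanglement this argument fails. The sender
need not measure her share, so there may be nothing to guess, and symmetrizability
says nothing on its face about inputs that are entangled with the receiver.
Thus it is not evident that a fixed number of ebits leaves any error floor.
If it does, dense coding suggests a floor of order $1/L^2$. An error of that
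order can indeed be reached on a channel which is symmetrized by a fully quantum
jammer (Example~\ref{ex:quantum}).

Our main result is that on every symmetrizable AVQC, at every blocklength, each
code with at least two messages has maximal error at least
\[
 \tfrac12\Big(1-\sqrt{1-\tr\rho^2}\Big)\ \ge\
 \tfrac12\Big(1-\sqrt{1-1/L}\Big)\ >\ \frac1{4L},
\]
where $\rho$ is the receiver's marginal of the shared pure state. For each $L$,
the middle term is attained on a suitable channel. In particular, no fixed
number of ebits gives a symmetrizable AVQC positive capacity, and an error of
$2^{-nc}$ requires at least $nc-2$ ebits. For finite symmetrizable AVQCs, at
positive rates below the regularized worst-case Holevo quantity, it follows that
the optimal error exponent equals the entanglement rate when the latter is
small.

The factor two between $1/(2L)$ and $1/(4L)$ is gained even on classical
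channels. For each finite classical channel with symmetrizability of order
$\ell\ge1$, and each positive rate below its random coding capacity, we show
that the least error for large blocklengths is $\ell/(4L)$ to leading order in
$L$. For $\ell=1$ it is exactly $1/(4L-2)$.

\subsection*{Related work}

Symmetrizability of AVQCs was introduced by Ahlswede, Bjelakovi\'c, Boche and
N\"otzel \cite{abbn}, who showed for finite AVQCs that it is equivalent to
vanishing unassisted message transmission capacity. The work closest to ours is
that of Boche and N\"otzel \cite{bn14} on finite amounts of common randomness.
They record the lower bound $1/(2L)$ and prove upper bounds of order $1/L$. The
upper bound in our Corollary~\ref{cor:order} is a variant of their argument.
Weak correlation as a resource was studied in \cite{bn13}, and thresholds for
the amount of shared randomness on classical channels in \cite{bbj}. The
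capacity formula of \cite{bjk} was extended to the fully quantum jammers of
\cite{bdnw} by Belzig \cite{belzig} and by Cao, Yao and Berta \cite{cyb}, with
entanglement supplied freely. N\"otzel and Seitz \cite{ns} recently used
entangled states sent through a jammed optical channel to create correlation.
We know of no earlier error floor for symmetrizable AVQCs in terms of the
pre-shared entanglement.

Our converse adapts two known ideas. The first is the extreme point proof of the
de Finetti theorem \cite{hs,stormer}. The second is the use of random tensors of
small injective norm, by which Aubrun and M\"uller-Hermes \cite{amh1} pass from
bounds on all tensor powers of a map to a bound on its trace. In \cite{amh2}
they show that entanglement annihilating maps into Lorentz cones are
entanglement breaking. That theorem does not apply here, since its hypothesis
concerns all inputs from a maximal tensor product of cones, whereas
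symmetrizability concerns quantum states only. For quantum inputs the relation
between annihilating and breaking entanglement is delicate \cite{mrw}. We bypass
it with Lemma~\ref{lem:trace}, a weighted inequality of the same kind as the
realignment criterion \cite{rudolph}.

Our codes combine the list codes of Blinovsky, Narayan and Pinsker \cite{bnp}
and Hughes \cite{hughes} with state discrimination \cite{helstrom,hw}. Selecting
from a list by means of a short classical key appears in Langberg's work
\cite{langberg}. Entangled states were proposed as authentication keys in
\cite{barnum,cs}.

\section{Notation and conventions}

Hilbert spaces are complex and of finite dimension, and logarithms are binary.
We write $\cL(\cH)$ for the operators on $\cH$, $\cS(\cH)$ for the states, and
$\cC(\cH,\cK)$ for the quantum channels from $\cL(\cH)$ to $\cL(\cK)$. The
operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and
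$[M]:=\{1,\dots,M\}$. The flip operator on $\cK\otimes\cK$ is $F$. The maximally
entangled state with vector $L^{-1/2}\sum_i e_i\otimes e_i$ is $\Phi_L$. If one
half of $\Phi_L$ is measured in an orthonormal basis $(f_j)$, the outcome $j$ is
equidistributed and the other half is left in the complex conjugate vector
$\overline{f_j}$.

For $z\in[0,1]$ we set
\[
 \eps(z):=\tfrac12\big(1-\sqrt{1-z}\big)\ \ge\ z/4 .
\]
If two unit vectors satisfy $|\langle\psi,\phi\rangle|^2=z$, the two error
probabilities of any test between them add up to at least $2\eps(z)$, and the
Helstrom measurement makes both equal to $\eps(z)$ \cite{helstrom}. For unit
vectors with Gram matrix $G$, the square root measurement \cite{hw} identifies
the $i$-th vector with probability $((\sqrt G)_{ii})^2$. For two vectors this
equals $1-\eps(z)$.

\section{Basic definitions and main results}

\subsection{Arbitrarily varying quantum channels}

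Let $\fI=\{\cN_s\}_{s\in S}\subset\cC(\cH_A,\cH_B)$, where $S$ may be infinite
unless stated otherwise. We put
$\cN_{s^n}:=\cN_{s_1}\otimes\dots\otimes\cN_{s_n}$ and denote by $\fK_n$ the
closed convex hull of $\{\cN_{s^n}:s^n\in S^n\}$. Codes are defined as in
\cite{bjk}.

\begin{definition}
An \emph{$(n,L,M)$-code} $\cC=(\Psi,\cE_m,D_m)_{m=1}^M$ consists of a pure state
$\Psi\in\cS(\cK_A\otimes\cK_B)$ with $\dim\cK_A=L$, encoders
$\cE_m\in\cC(\cK_A,\cH_A^{\otimes n})$, and operators $D_m\ge0$ on
$\cH_B^{\otimes n}\otimes\cK_B$ with $\sum_mD_m\le\one$. With
\[
 e_m(s^n):=1-\tr\big[D_m(\cN_{s^n}\circ\cE_m\otimes\id)(\Psi)\big],
\]
its \emph{maximal} and \emph{average error} are
\[
 e(\cC,\fI):=\sup_{s^n}\max_m e_m(s^n),\qquad
 \overline e(\cC,\fI):=\sup_{s^n}\frac1M\sum_m e_m(s^n).
\]
\end{definition}

For $R>0$, let $\lambda_n(\fI,L,R)$ and $\overline\lambda_n(\fI,L,R)$ be the
infima of $e$ and $\overline e$ over all $(n,L,\lceil2^{nR}\rceil)$-codes. We set
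\[
 \lambda_-(\fI,L,R):=\liminf_{n\to\infty}\overline\lambda_n(\fI,L,R)
 \ \le\
 \lambda_+(\fI,L,R):=\limsup_{n\to\infty}\lambda_n(\fI,L,R).
\]
Lower bounds on $\lambda_-$ and upper bounds on $\lambda_+$ therefore cover both
error criteria.

\begin{definition}\label{def:sym}
The AVQC $\fI$ is \emph{symmetrizable} if for every $n$ and every finite family
of states $\sigma_i\in\cS(\cH_A^{\otimes n})$ there are $\cM_i\in\fK_n$ with
$\cM_i(\sigma_j)=\cM_j(\sigma_i)$ for all $i,j$.
\end{definition}

For finite $S$ this is Definition 39 of \cite{abbn}. Our main result is the
following.

\begin{theorem}\label{thm:floor}
Let $\fI$ be symmetrizable, let $\cC$ be an $(n,L,M)$-code with $M\ge2$, and put
$\rho:=\tr_{\cK_A}\Psi$. Then
\begin{equation}\label{eq:floor}
 e(\cC,\fI)\ \ge\ \eps(\tr\rho^2)\ \ge\ \eps(1/L).
\end{equation}
The first inequality also holds for mixed $\Psi$. For the average error we have
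$\overline e(\cC,\fI)\ge\frac13\eps(\tr\rho^2)$, and
$\lambda_-(\fI,L,R)\ge\eps(1/L)$ for every $R>0$.
\end{theorem}

Since $\tr\rho^2\ge2^{-S(\rho)}$, with $S(\rho)$ the von Neumann entropy, a
maximal error $e$ requires an entropy of entanglement of at least
$\log(1/e)-2$. The theorem can also be read as a test. If one ebit lets a finite
AVQC carry one bit with maximal error below $\eps(1/2)=\sin^2(\pi/8)$, then that
AVQC has positive capacity without any assistance. The threshold cannot be
raised for any $L$.

\begin{theorem}\label{thm:sharp}
For all integers $L\ge1$ and $t\ge2$ there is a finite symmetrizable AVQC
$\fI_{L,t}$ which has a $(1,L,t)$-code with maximal error $\eps(1/L)$, and which
satisfies
\[
 \lambda_+(\fI_{L,t},L,R)\le\eps(1/L)+1/t\qquad(0<R<\tfrac12).
\]
\end{theorem}

The order $1/L$ is correct for each individual finite AVQC. To state this, let
\[
 C_\chi(\fI):=\sup_{k}\ \frac1k\ \sup_{q,V}\ \min_{\cN\in\conv(\fI)}
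 \chi(q,\cN^{\otimes k}\circ V),
\]
where $\chi$ is the Holevo quantity and $(q,V)$ runs over the finite ensembles of
states on $\cH_A^{\otimes k}$. This number is positive whenever
$C^{AV}_{EA}(\fI)$ is. Indeed, the compact set $\conv(\fI)$ then contains no
constant channel, so any ensemble of states spanning $\cL(\cH_A)$ with positive
weights gives a positive minimum.

\begin{corollary}\label{cor:order}
Let $\fI$ be finite and symmetrizable, and let $0<R<C_\chi(\fI)$. There are
constants $c>0$, $K<\infty$ and $n_0$ such that
\[
 \frac1{4L}\ \le\ \lambda_n(\fI,L,R)\ \le\ \frac KL
 \qquad(n\ge n_0,\ 1\le L\le2^{nc}).
\]
Hence $\lambda_n(\fI,L_n,R)\to0$ if and only if $L_n\to\infty$, and for
$0\le R_e\le c$,
\[
 \lim_{n\to\infty}-\frac1n\log\lambda_n\big(\fI,\lfloor2^{nR_e}\rfloor,R\big)=R_e .
\]
\end{corollary}

\subsection{Arbitrarily varying classical channels}

A classical arbitrarily varying channel (AVC) is a conditional distribution
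$W(y|x,s)$ on finite alphabets. We identify it with the AVQC
$\cN_s(a):=\sum_{x,y}W(y|x,s)\langle x|a|x\rangle\kb yy$. Its random coding
capacity is $C_r(W):=\max_p\min_qI(p,W_q)$, where $W_q:=\sum_sq(s)W(\cdot|\cdot,s)$
and $I$ is the Shannon mutual information.

\begin{definition}[\cite{bnp,hughes}]
The \emph{order of symmetrizability} of $W$ is the supremum of all $\ell\ge0$ for
which there is a conditional distribution $Q$ such that
\begin{equation}\label{eq:order}
 \sum_sW(y|x_0,s)\,Q(s|x_1,\dots,x_\ell)
\end{equation}
is symmetric in $x_0,\dots,x_\ell$ for every $y$.
\end{definition}

The order is finite if $C_r(W)>0$ \cite{hughes}.

\begin{theorem}\label{thm:classical}
Let $W$ be an AVC of order $\ell\ge1$, and let $0<R<C_r(W)$. Then
\[
 \lambda_\pm(W,L,R)=\frac{\ell}{4L}\big(1+O(L^{-1/6})\big)\qquad(L\to\infty),
\]
where the implied constant depends only on $\ell$. If $\ell=1$, then for every
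$L\ge1$,
\[
 \lambda_-(W,L,R)=\lambda_+(W,L,R)=\frac1{4L-2}.
\]
\end{theorem}

\begin{example}\label{ex:adder}
The binary adder channel $y=x+s$, with $x,s\in\{0,1\}$ and addition in the
integers, has $C_r=\frac12$. Its order is one. The choice $s=x_1$ makes
\eqref{eq:order} symmetric for $\ell=1$. For general $\ell$, symmetry forces the
mean output to be $x_0+\dots+x_\ell$ plus a constant, which fits into $[0,2]$
only if $\ell\le1$. Thus one ebit gives the error $\frac16$ at all rates in
$(0,\frac12)$. One shared random bit leaves at least $\frac14$
(Remark~\ref{rem:key}).
\end{example}

\section{Proofs}

We use two selection lemmas, both proved in the Appendix. The first converts
average into maximal error by private randomization, in the manner of
\cite{ahlswede78}. Unlike the conversion in \cite{bjk}, it consumes no
entanglement.

\begin{lemma}\label{lem:avmax}
Let $\fI$ be any AVQC, $0<R<R'$ and $\delta>0$. For all large $n$, each
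$(n,L,M)$-code $\cC$ with $M\ge2^{nR'}$ yields an
$(n,L,\lceil2^{nR}\rceil)$-code with maximal error at most
$\overline e(\cC,\fI)+\delta$.
\end{lemma}

The second assigns labels to the messages of a list code. It ensures that,
whatever the jammer does, the true label performs as well as one drawn
independently of the other labels on the list.

\begin{lemma}\label{lem:labels}
Fix a finite set $S$, an integer $\ell$, and numbers $R>0$, $\mu\in(0,1]$. Let
$M\ge2^{nR}$, and let $U=(U_1,\dots,U_M)$ be independent random labels. Let $\xi$
be a finite-valued random variable, independent of $U$, whose law depends on
$s^n\in S^n$. Suppose that each value of $\xi$ determines a set
$\Lambda\subset[M]$ with $|\Lambda|\le\ell+1$, an element $m\in\Lambda$, and a
measurable function $f_\xi(U)\in[0,1]$ of the labels $(U_j)_{j\in\Lambda}$, such
that
\begin{enumerate}
\item $m$ is equidistributed on $[M]$ for every $s^n$, and
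\item the mean of $f_\xi(U)$ over $U_m$ is at most $\mu$, for all values of $\xi$
and of the other labels.
\end{enumerate}
Then some realization of $U$ satisfies
$\max_{s^n}\E_\xi f_\xi(U)\le\mu+o(1)$ as $n\to\infty$.
\end{lemma}

We also need the following list decoding theorem.

\begin{proposition}[\cite{hughes}, see also \cite{bnp}]\label{prop:list}
Let $W$ be an AVC of order $\ell$, and let $0<R<C_r(W)$. For all large $n$ there
are deterministic codes of length $n$ with at least $2^{nR}$ codewords, and
decoders producing lists of size at most $\ell+1$, with the following property.
The probability that an equidistributed message is missing from the list tends to
zero, uniformly in $s^n$.
\end{proposition}

\subsection{Arbitrarily varying quantum channels}

The proof of Theorem~\ref{thm:floor} has three steps. We first replace the
unrelated attacks at different blocklengths by the tensor powers of a single
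attack. We then prove a trace inequality for bilinear forms whose tensor powers
are all controlled. Finally, we apply it once for each of two messages and add
the results.

We call a bilinear map
$T:\cL(\cH_A^{\otimes k})\times\cL(\cH_A^{\otimes k})\to\cL(\cH_B^{\otimes k})$
a \emph{symmetrizer} if
\[
 T(\,\cdot\,,\sigma)\in\fK_k\quad\text{and}\quad T(\sigma,\,\cdot\,)\in\fK_k
 \qquad\text{for every state }\sigma .
\]
So the jammer can play the part of either argument. We do not require $T$ to be
symmetric, or to be positive on states entangled between its arguments. The
symmetrizers of length $k$ form a compact convex set $\Sigma_k$. Tensor products
of bilinear maps are defined by
$(T\otimes T')(x\otimes x',y\otimes y'):=T(x,y)\otimes T'(x',y')$.

\begin{proposition}\label{prop:product}
If $\fI$ is symmetrizable, there is a $T_1\in\Sigma_1$ with
$T_1^{\otimes k}\in\Sigma_k$ for every $k$.
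\end{proposition}

\begin{proof}
\emph{Each $\Sigma_n$ is nonempty.} The families $(\cM_\sigma)_\sigma$ of
elements of $\fK_n$, indexed by all states, form a compact space in the product
topology. The conditions $\cM_\sigma(\tau)=\cM_\tau(\sigma)$ are closed, and any
finitely many can be met. So one family meets all of them. The map
$(\sigma,\tau)\mapsto\cM_\sigma(\tau)$ is affine in $\tau$ and symmetric, hence
affine in $\sigma$. Its bilinear extension lies in $\Sigma_n$.

\emph{Consistent sequences exist.} Let $\Sigma$ be the set of sequences
$(T_k)_{k\ge1}$ with $T_k\in\Sigma_k$ such that
\begin{enumerate}
\item[(a)] $T_k$ is covariant under permutations of the $k$ positions, applied
simultaneously to both arguments and the output, and
\item[(b)] $\tr_{k+1}T_{k+1}(x\otimes\sigma,y\otimes\tau)=T_k(x,y)$ for all
$x,y$ and all $\sigma,\tau\in\cS(\cH_A)$.
\end{enumerate}
This set is convex, and compact in the product topology. To see that it is
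nonempty, take $T^{(n)}\in\Sigma_n$ and make it covariant by averaging over
permutations. With $\pi$ the maximally mixed state on $\cH_A$ and $r:=n-k$, put
\[
 T^{(n)}_k(x,y):=\tr_{k+1,\dots,n}\,
 T^{(n)}(x\otimes\pi^{\otimes r},y\otimes\pi^{\otimes r}).
\]
This map lies in $\Sigma_k$ and satisfies (a).

Fix states $x,y,\sigma,\tau$. Since $\sigma,\tau\le(\dim\cH_A)\pi$, we can write
$\pi\otimes\pi=\alpha\,\sigma\otimes\tau+(1-\alpha)\zeta$, where
$\alpha:=(2\dim\cH_A)^{-2}$ and $\zeta$ is a mixture of product states. Regard
$T^{(n)}$ as a linear map on the tensor product of its arguments. Feed
$x\otimes y$ into the first $k$ positions, $\sigma\otimes\tau$ into $j$ of the
other $r$ positions, and $\zeta$ into the rest. Let $\Theta_j$ be the marginal of
the output on the first $k$ positions. By covariance it does not matter which
$j$ positions are chosen. Moreover $\Theta_j$ is a state, because $T^{(n)}$ maps
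pairs of states to states. If $J$ is binomial with parameters $(r,\alpha)$, then
\[
 T^{(n)}_k(x,y)=\E\,\Theta_J,\qquad
 \tr_{k+1}T^{(n)}_{k+1}(x\otimes\sigma,y\otimes\tau)
 =\E\Big[\frac J{r\alpha}\,\Theta_J\Big],
\]
where the second identity uses $\binom{r-1}{j-1}=\frac jr\binom rj$. These two
operators differ in trace norm by at most $\E|J/(r\alpha)-1|\le(r\alpha)^{-1/2}$.
Choose a subsequence of $n$ along which $T^{(n)}_k$ converges for every $k$. The
limits satisfy (b), and so form an element of $\Sigma$.

\emph{Extreme points are products.} By the Krein--Milman theorem, $\Sigma$ has
an extreme point $(T_k)$. Fix $\sigma,\tau\in\cS(\cH_A)$ and
$E\in\cL(\cH_B)$ such that $E$ and $\one-E$ are positive definite. Define
\[
 T^E_k(x,y):=\tr_1\big[(E\otimes\one)\,T_{k+1}(\sigma\otimes x,\tau\otimes y)\big],
 \qquad w_E:=\tr[E\,T_1(\sigma,\tau)]\in(0,1).
\]
If $y$ is a state, then $T_{k+1}(\,\cdot\,,\tau\otimes y)$ is a finite mixture of
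channels $\cM\otimes\cM'$ with $\cM\in\fK_1$ and $\cM'\in\fK_k$. Hence
$T_k^E(\,\cdot\,,y)$ is a mixture of maps $\tr[E\cM(\sigma)]\,\cM'$, and thus a
nonnegative multiple of an element of $\fK_k$. The same holds for
$T^E_k(x,\,\cdot\,)$ if $x$ is a state. Repeated use of (b) gives
$\tr T^E_k(x,y)=w_E\tr x\tr y$, first for product states and then by bilinearity
in general. So the multiple is always $w_E$.

Properties (a) and (b) are inherited by $(T_k^E)$, whence
$(T^E_k/w_E)\in\Sigma$. The same applies to $\one-E$. By (a) and (b) we have
$T^E_k+T^{\one-E}_k=T_k$, and extremality gives $T^E_k=w_ET_k$. The admissible
$E$ span $\cL(\cH_B)$, so
$T_{k+1}(\sigma\otimes x,\tau\otimes y)=T_1(\sigma,\tau)\otimes T_k(x,y)$. By
induction $T_k=T_1^{\otimes k}$.
\end{proof}

In the next lemma we identify bilinear forms on $\cL(\cK)$ with linear
functionals on $\cL(\cK\otimes\cK)$.

\begin{lemma}\label{lem:trace}
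Let $\rho\in\cS(\cK)$ be invertible, and let $\cG$ be the set of linear
functionals $g$ on $\cL(\cK)$ with $|g(a)|\le\|a\rho^{1/2}\|_2$ for all $a$.
Suppose that a bilinear form $\beta$ on $\cL(\cK)$ satisfies
\begin{equation}\label{eq:hyp}
 \beta^{\otimes k}(\,\cdot\,,y)\ \in\
 \tr(\rho^{\otimes k}y)\cdot\conv\{g_1\otimes\dots\otimes g_k:g_i\in\cG\}
\end{equation}
for every $k$ and every $y\ge0$ on $\cK^{\otimes k}$. Then
$|\beta(F)|\le\sqrt{\tr\rho^2}$.
\end{lemma}

\begin{proof}
Put $p:=\tr\rho^2$, $d:=\dim\cK$ and $\rho_k:=\rho^{\otimes k}$. Let $u,v$ be
independent standard complex Gaussian vectors in $\cK^{\otimes k}$, and set
\[
 a:=\kb uv\,\rho_k^{-1/2},\qquad w:=p^{-k/2}\rho_k^{1/2}v .
\]
The mean of $\kb uv\otimes\kb vu$ is the flip $F^{\otimes k}$. Hence
\[
 p^{k/2}\,\E\big[a\otimes\kb wu\big]
 =(\one\otimes\rho_k^{1/2})F^{\otimes k}(\rho_k^{-1/2}\otimes\one)=F^{\otimes k},
\]
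and therefore
\begin{equation}\label{eq:power}
 \beta(F)^k=p^{k/2}\,\E\,\beta^{\otimes k}(a,\kb wu).
\end{equation}

Each $g\in\cG$ has the form $g(b)=\tr(cb\rho^{1/2})$ with $\|c\|_2\le1$. By
\eqref{eq:hyp}, for $y\ge0$,
\[
 |\beta^{\otimes k}(a,y)|\le Y\tr(\rho_ky),\qquad
 Y:=\max_{\|c_i\|_2\le1}|\langle v,(c_1\otimes\dots\otimes c_k)u\rangle| .
\]
The polarization identity
$\kb wu=\frac14\sum_{j=0}^3\mathrm i^j\kb{w+\mathrm i^ju}{w+\mathrm i^ju}$ now
gives
\[
 |\beta^{\otimes k}(a,\kb wu)|\le
 Y\big(\langle w,\rho_kw\rangle+\langle u,\rho_ku\rangle\big).
\]
Since $p^{-k}\rho_k^2$ and $\rho_k$ are states, each of the two quadratic forms
is a convex combination of exponential random variables of mean one. So each has
second moment at most $2$. By \eqref{eq:power} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 |\beta(F)|^k\le2\sqrt2\;p^{k/2}\,(\E Y^2)^{1/2}.
\end{equation}

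It remains to bound $Y$. The Hilbert--Schmidt unit ball of $\cL(\cK)$ has a
$\frac1{2k}$-net with at most $(1+4k)^{2d^2}$ elements. Replacing
$c_1,\dots,c_k$ one at a time by net points changes the value by at most $Y/2$ in
total. Thus $Y$ is at most twice the maximum over $k$-tuples of net points. For
fixed $c$ with $\|c\|_2\le1$, the variable $\|cu\|^2$ is a combination of
exponential variables of mean one with nonnegative weights of sum at most one.
By convexity,
\[
 \E|\langle v,cu\rangle|^{2k}=k!\;\E\|cu\|^{2k}\le(k!)^2 .
\]
Summing over the tuples of net points, we obtain
\[
 (\E Y^2)^{1/2}\le(\E Y^{2k})^{1/(2k)}\le2k\,(1+4k)^{d^2}.
\]
This is a polynomial in $k$. Take $k$-th roots in \eqref{eq:cs} and let
$k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Put $e:=e(\cC,\fI)$ and $p:=\tr\rho^2$. We may assume $e<\frac12$. We replace
$\cK_B$ by the support $\cK$ of $\rho$ and compress the $D_m$ accordingly. Fix $b$
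with $0<b<1-2e$, and set
\[
 \kappa:=\sqrt{1-b^2},\qquad Z:=2D_1-\one,\qquad
 \omega_m:=(\cE_m\otimes\id)(\Psi)\quad(m=1,2).
\]
Both $\omega_m$ have marginal $\rho$ on $\cK$. We have $Z^2\le\one$ and
$D_1\le\one-D_2$. So for every $\cM\in\fK_n$,
\begin{equation}\label{eq:bias}
 \tr[Z(\cM\otimes\id)(\omega_1)]\ge b,\qquad
 \tr[Z(\cM\otimes\id)(\omega_2)]\le-b .
\end{equation}

Let $T:=T_1^{\otimes n}$ with $T_1$ from Proposition~\ref{prop:product}, so that
$T^{\otimes k}\in\Sigma_{nk}$ for all $k$. Applying $T$ to the channel inputs of
$\omega_1\otimes\omega_2$ gives an operator
\[
 X:=(T\otimes\id\otimes\id)(\omega_1\otimes\omega_2)
 \quad\text{on}\quad\cH_B^{\otimes n}\otimes\cK\otimes\cK .
\]
It is Hermitian, because $T$ maps pairs of Hermitian operators to Hermitian
operators. Its marginal on $\cK\otimes\cK$ is $\rho\otimes\rho$, because
$\tr T(x,y)=\tr x\tr y$. We do not claim that $X$ is positive. Let $Z_i$ denote
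$Z$ acting on $\cH_B^{\otimes n}$ and the $i$-th copy of $\cK$. We will show
\begin{equation}\label{eq:two}
 \big|\tr[(\one-bZ_1)FX]\big|\le\kappa\sqrt p,\qquad
 \big|\tr[(\one+bZ_2)FX]\big|\le\kappa\sqrt p .
\end{equation}

For any linear map $\cM:\cL(\cH_A^{\otimes n})\to\cL(\cH_B^{\otimes n})$, define
a functional on $\cL(\cK)$ by
\[
 g_\cM(a):=\kappa^{-1}\tr\big[(\one-bZ)(\one\otimes a)(\cM\otimes\id)(\omega_1)\big].
\]
If $\cM\in\fK_n$, then $\sigma:=(\cM\otimes\id)(\omega_1)$ is a state with
marginal $\rho$. By \eqref{eq:bias},
$\tr[\sigma(\one-bZ)^2]\le1-2b^2+b^2=\kappa^2$. The Cauchy--Schwarz inequality
gives
\[
 |g_\cM(a)|\le\kappa^{-1}\|(\one-bZ)\sigma^{1/2}\|_2\,
 \|(\one\otimes a)\sigma^{1/2}\|_2\le\|a\rho^{1/2}\|_2 .
\]
Thus $g_\cM\in\cG$ for all $\cM\in\fK_n$.

Now let $\Omega(y):=\tr_\cK[(\one\otimes y)\omega_2]$, and consider the bilinear
form
\[
 \beta(a,y):=\kappa^{-1}\tr\big[(\one-bZ_1)(\one\otimes a\otimes y)X\big]
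 =g_{T(\,\cdot\,,\Omega(y))}(a).
\]
For any operator $y$ on $\cK^{\otimes k}$, the functional
$\beta^{\otimes k}(\,\cdot\,,y)$ is the image of
$T^{\otimes k}(\,\cdot\,,\Omega^{\otimes k}(y))$ under the $k$-th tensor power of
the linear map $\cM\mapsto g_\cM$. This is clear for product operators $y$ and
extends by linearity. If $y\ge0$, then
\[
 \Omega^{\otimes k}(y)=\tr_{\cK^{\otimes k}}[(\one\otimes y)\,\omega_2^{\otimes k}]
\]
is positive and has trace $\tr(\rho^{\otimes k}y)$. Since
$T^{\otimes k}\in\Sigma_{nk}$, the map
$T^{\otimes k}(\,\cdot\,,\Omega^{\otimes k}(y))$ is $\tr(\rho^{\otimes k}y)$
times an element of $\fK_{nk}$. Every such element is a finite mixture of
products $\cM_1\otimes\dots\otimes\cM_k$ with $\cM_i\in\fK_n$. Hence $\beta$
satisfies \eqref{eq:hyp}, and Lemma~\ref{lem:trace} gives the first inequality in
\eqref{eq:two}. The second follows by exchanging the two messages and the two
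arguments of $T$, and replacing $Z$ by $-Z$.

We have $\tr[FX]=\tr[F(\rho\otimes\rho)]=p$. Since $Z_2F=FZ_1$ and the operators
$X,F,Z_1$ are Hermitian,
\[
 \tr[Z_2FX]=\tr[FZ_1X]=\overline{\tr[Z_1FX]}.
\]
The real parts of the two traces in \eqref{eq:two} therefore add up to $2p$. It
follows that $p\le\kappa\sqrt p$, that is, $b^2\le1-p$. Letting $b\to1-2e$ yields
$e\ge\eps(p)$. Purity of $\Psi$ has not been used. If $\Psi$ is pure, then $\rho$
has rank at most $L$, so $p\ge1/L$. This proves \eqref{eq:floor}.

For the average error, split $[M]$ into two classes, each of size at least $M/3$.
Averaging the encoders and adding the decoding operators within each class gives
a code with two messages and maximal error at most $3\overline e(\cC,\fI)$, to
which \eqref{eq:floor} applies. The bound on $\lambda_-$ follows from
\eqref{eq:floor} and Lemma~\ref{lem:avmax}, used with the rates $R/2<R$.
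\end{proof}

The proof uses symmetrizability at blocklengths far beyond that of the code, and
it uses the product form of the channels $\cN_{s^n}$. Neither can be dispensed
with. The measurement in the following example is familiar from port-based
teleportation with two ports \cite{ih}.

\begin{example}\label{ex:quantum}
Let $L\ge2$, $\cH_A:=\C^L\otimes\C^2$, and
$\cN_\sigma(\tau):=\frac12(\tau\otimes\sigma+\sigma\otimes\tau)$ for states
$\sigma$ on $\cH_A$. This AVQC satisfies the condition of
Definition~\ref{def:sym} for $n=1$. If the jammer may entangle his inputs across
channel uses, as in \cite{bdnw}, the condition holds for every $n$.

To send $m\in\{1,2\}$ in one use, the sender inputs her half of $\Phi_L$ together
with the tag $|m\rangle$. The receiver measures both tags and is done if they
agree. Otherwise he names the two $L$-dimensional outputs $C_1,C_2$ according to
their tags. His state is then supported in the range of the projection $P_m$
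which acts as $\Phi_L$ on $C_m$ and $\cK_B$. We have $P_1P_2P_1=L^{-2}P_1$. So if
$(\psi_j)$ is an orthonormal basis of the range of $P_1$, the vectors
$\phi_j:=LP_2\psi_j$ form one of the range of $P_2$, and
$\langle\psi_i,\phi_j\rangle=\delta_{ij}/L$. The planes spanned by
$\psi_j,\phi_j$ are mutually orthogonal. The Helstrom measurement in each plane
gives error at most $\eps(1/L^2)<\eps(1/L)$, for both messages and every
$\sigma$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $(e_i)$ and $(f_j)$ be the standard and Fourier bases of $\C^L$, so that
$|\langle e_i,f_j\rangle|^2=1/L$. Put $\cH_A:=\C^L\otimes\C^t$ and
$\cH_B:=\cH_A\otimes\cH_A$. We call the index $u\in\{0,\dots,t-1\}$ of a standard
basis vector of $\C^t$ a tag. Let $\Pi_1$ and $\Pi_2$ be the complete dephasing
channels for the bases $(e_i\otimes u)$ and $(f_j\otimes u)$. The set $\fI_{L,t}$
consists of the channels
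\[
 \tau\mapsto\Pi_1(\tau)\otimes\kb{f_j\otimes u}{f_j\otimes u}
 \qquad\text{and}\qquad
 \tau\mapsto\kb{e_i\otimes u}{e_i\otimes u}\otimes\Pi_2(\tau),
\]
for all $i,j,u$. It is symmetrizable, because for a state $\sigma$ on
$\cH_A^{\otimes n}$ the expression
\[
 \cM_\sigma(\tau):=\tfrac12\big(\Pi_1^{\otimes n}(\tau)\otimes\Pi_2^{\otimes n}(\sigma)
 +\Pi_1^{\otimes n}(\sigma)\otimes\Pi_2^{\otimes n}(\tau)\big)
\]
defines an element of $\fK_n$ and is symmetric in $\sigma,\tau$.

To transmit a tag in one use, the sender inputs it with her half of $\Phi_L$. The
receiver reads $(i,u)$ from the first output and $(j,u')$ from the second. If the
jammer chose a channel of the first kind, the true tag is $u$ and the receiver's
share is $\overline{e_i}$. Otherwise the true tag is $u'$ and his share is
$\overline{f_j}$. The Helstrom measurement for these two vectors errs with
probability $\eps(1/L)$. The maximal error is thus at most $\eps(1/L)$, and
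equality holds by Theorem~\ref{thm:floor}.

Now let $R<R'<\frac12$. In each of $n-1$ further uses, the sender transmits a tag
in $\{0,1\}$, and the receiver adds, as integers, the parities of the two tags he
reads. This simulates the adder channel. By Example~\ref{ex:adder} and
Proposition~\ref{prop:list}, these uses support a code with $M\ge2^{nR'}$
messages, lists of size two, and vanishing average list error.

Give each message $m$ an independent equidistributed tag $U_m$, to be sent in the
first use as above. Let $\xi$ consist of the message and the list. Let $f_\xi$ be
one if the list contains both the message and another message with the same tag,
and zero otherwise. Lemma~\ref{lem:labels} applies with $\mu=1/t$, and we fix the
tags it provides. The receiver outputs a member of the list that carries the
decoded tag, if there is one. The average error is at most
$\eps(1/L)+1/t+o(1)$, and Lemma~\ref{lem:avmax} completes the proof.
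\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The lower bound is Theorem~\ref{thm:floor}. For the upper bound we follow
\cite{bn14,bjk}. Every rate below the worst-case Holevo quantity of a compound
classical-quantum channel is achievable with exponentially small maximal error
(\cite[Theorem IV.18]{mosonyi}, in the form of \cite[Proposition 2]{bjk}). Apply
this to blocks of channel uses. For some $c>0$ and all large $n$, we obtain an
unassisted code with $\lceil2^{nR}\rceil$ messages and maximal error at most
$2^{-5nc}$ on every $\cN^{\otimes n}$ with $\cN\in\conv(\fI)$.

The type class of $s^n$ has probability at least $(n+1)^{-|S|}$ under the
$n$-fold product of its type. So if the channel uses are permuted at random, the
expected error for each pair $(m,s^n)$ is at most
$(n+1)^{|S|}2^{-5nc}\le2^{-4nc}$. This is Ahlswede's robustification
\cite{ahlswede86}.

Draw $L\le2^{nc}$ independent permutations, and let $K$ be an integer with
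$cK>R+\log|S|$. For fixed $(m,s^n)$, Markov's inequality shows that $K$ or more
of them have error above $2^{-2nc}$ with probability at most
$(L2^{-2nc})^K\le2^{-ncK}$. For large $n$, some draw avoids this event for all
$(m,s^n)$. The users select one of the $L$ permutations by measuring $\Phi_L$.
The maximal error is at most $(K-1)/L+2^{-2nc}\le K/L$. The remaining claims
follow, since $\lambda_n$ is nonincreasing in $L$ and the lower bound holds for
all $L$.
\end{proof}

\subsection{Arbitrarily varying classical channels}

Put $\nu:=\ell+1$. For unit vectors $\psi_0,\dots,\psi_\ell$, let $\eta$ be the
least probability of error in identifying an equidistributed index $i$ from
$\psi_i$. The next two lemmas serve the converse and the direct part of
Theorem~\ref{thm:classical}, respectively. Implied constants depend only on
$\ell$.

\begin{lemma}\label{lem:lower}
Let $\psi_0,\dots,\psi_\ell$ be independent, identically distributed unit vectors
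in $\C^L$. Then $\E\eta\ge\frac\ell{4L}(1-O(L^{-1/6}))$. If $\ell=1$, then
$\E\eta\ge\frac1{4L-2}$, with equality for the unitarily invariant distribution.
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix and $z_{ij}:=|G_{ij}|^2$. If $\ell=1$, then
$\eta=\eps(z_{01})$, and the power series of $\eps$ has nonnegative coefficients.
The state $\E\,\kb{\psi_0}{\psi_0}^{\otimes k}$ is supported on the symmetric
subspace, and its purity is $\E z_{01}^k$. The invariant distribution makes this
state maximally mixed there, so it minimizes all these moments at once. This is
the Welch bound \cite{welch}. For the invariant distribution and $L\ge2$, the
overlap $z_{01}$ has density $(L-1)(1-z)^{L-2}$, whence
\begin{equation}\label{eq:haar}
 \E\,\eps(z_{01})=\frac12\Big(1-\frac{L-1}{L-\frac12}\Big)=\frac1{4L-2}.
\end{equation}
For $L=1$ the same value is immediate.

Now let $\ell$ be arbitrary. Testing a single pair shows
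\begin{equation}\label{eq:pair}
 \nu\eta\ge2\eps(z_{ij})\ge z_{ij}/2\qquad(i\ne j).
\end{equation}
Let $(E_k)$ be an optimal measurement with $\sum_kE_k=\one$. Define a matrix $A$
by $A_{ik}:=\|E_k^{1/2}\psi_i\|$ for $i\ne k$ and $A_{ii}:=0$. Then
$\|A\|_2^2=\nu\eta$, and for $i\ne j$,
\[
 |G_{ij}|\le\sum_k\|E_k^{1/2}\psi_i\|\,\|E_k^{1/2}\psi_j\|
 \le A_{ij}+A_{ji}+(AA^{\mathsf T})_{ij}.
\]
So $\gamma:=\|G-\one\|_2\le2\|A\|_2+\|A\|_2^2$, which gives
\begin{equation}\label{eq:gram}
 \nu\eta\ge\big(\sqrt{1+\gamma}-1\big)^2\ge\frac{\gamma^2}{4(1+\gamma)}
 =\frac{\sum_{i<j}z_{ij}}{2(1+\gamma)} .
\end{equation}

Put $\rho:=\E\kb{\psi_0}{\psi_0}$, $p:=\tr\rho^2\ge1/L$ and $\delta:=p^{1/6}$. Let
$I_{ij}$ be the indicator that all pairs other than $\{i,j\}$ have squared overlap
at most $\delta^2$. Then
\begin{equation}\label{eq:both}
 \nu\eta\ge\frac1{2(1+\nu\delta)}\sum_{i<j}z_{ij}I_{ij}.
\end{equation}
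Indeed, if all $z_{ij}\le\delta^2$ for $i<j$, then $\gamma\le\nu\delta$ and
\eqref{eq:gram} applies. Otherwise at most one term of the sum is nonzero, and
\eqref{eq:pair} applies.

Each pair $\{i,j\}\ne\{0,1\}$ contains an index $j\ge2$. Averaging over $\psi_j$
first gives $\E[z_{01}z_{ij}]\le p\|\rho\|\le p^{3/2}$. As
$1-I_{01}\le\delta^{-2}\sum_{\{i,j\}\ne\{0,1\}}z_{ij}$, we get
$\E[z_{01}I_{01}]\ge p(1-\nu^2\delta)$. By symmetry and \eqref{eq:both},
\[
 \E\eta\ge\frac{\ell p}4\cdot\frac{1-\nu^2\delta}{1+\nu\delta}.
\]
This proves the claim if $p\le\nu^2/L$. If $p>\nu^2/L$, then \eqref{eq:pair}
already gives $\E\eta\ge p/(2\nu)>\ell/(4L)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $U$ be a Haar distributed unitary on $\C^L$. Consider a family of at most
$\ell+1$ unit vectors, consisting of some distinct columns of $U$, one of which is
called $\psi_0$, and some fixed vectors. The expected probability that the square
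root measurement fails to identify $\psi_0$ is at most
$\frac\ell{4L}(1+O(L^{-1/4}))$, uniformly in the fixed vectors. If $\ell=1$, it is
at most $\frac1{4L-2}$.
\end{lemma}

\begin{proof}
If there is no fixed vector, the error is zero. Otherwise the case $\ell=1$
follows from \eqref{eq:haar} and unitary invariance.

In general, let $G$ be the Gram matrix and $v$ the column of $G-\one$ that belongs
to $\psi_0$. From $G_{00}=1$ and the identity
\[
 \sqrt x=1+\frac{x-1}2-\frac{(x-1)^2}{2(1+\sqrt x)^2}
\]
we obtain the following bound on the error:
\begin{equation}\label{eq:srm}
 1-((\sqrt G)_{00})^2\le2\big(1-(\sqrt G)_{00}\big)=\|(\one+\sqrt G)^{-1}v\|^2 .
\end{equation}
Write
$G=\big(\begin{smallmatrix}\one&B^*\\B&G'\end{smallmatrix}\big)$, where $G'$ is the
Gram matrix of the fixed vectors, and put $G_0:=\one\oplus G'$ and
$\Delta:=\|B\|_2$. Then $v=0\oplus v'$ with $v'$ a column of $B$. The resolvent
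identity and the inequality $\|\sqrt G-\sqrt{G_0}\|\le\|G-G_0\|^{1/2}$
\cite[Theorem X.1.1]{bhatia} give
\begin{equation}\label{eq:pert}
 \|(\one+\sqrt G)^{-1}v\|\le\|(\one+\sqrt{G'})^{-1}v'\|+\Delta^{3/2}.
\end{equation}

Each entry of $B$ has fourth absolute moment at most $2/L^2$. So
$\E\Delta^4=O(L^{-2})$ and $\E\Delta^3=O(L^{-3/2})$. Moreover
$\E\kb{v'}{v'}=G'/L$. The function $h(x):=x/(1+\sqrt x)^2$ is concave, since
$h'(x)=(1+\sqrt x)^{-3}$, and the at most $\ell$ eigenvalues of $G'$ have mean one.
Hence
\[
 \E\|(\one+\sqrt{G'})^{-1}v'\|^2=\frac{\tr h(G')}L\le\frac{\ell\,h(1)}L=\frac\ell{4L}.
\]
By \eqref{eq:srm}, \eqref{eq:pert} and Minkowski's inequality, the expected error
is at most $\big(\sqrt{\ell/(4L)}+O(L^{-3/4})\big)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
\emph{Converse.} Take any $(n,L,M)$-code and an equidistributed message $m$. The
channel measures its input and obtains a sequence $x^n$. Decompose the receiver's
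share, conditioned on $(m,x^n)$, into pure states $\psi$. This defines a random
triple $(m,x^n,\psi)$, where $\psi$ lies in the support of $\tr_{\cK_A}\Psi$. That
support has dimension at most $L$.

Let $(m_i,x_i^n,\psi_i)$, $i=0,\dots,\ell$, be independent copies, with $i=0$
describing the true transmission. The jammer samples $x_1^n,\dots,x_\ell^n$
himself and draws $s^n$ letter by letter from the distribution $Q$ in
\eqref{eq:order}. The conditional law $V$ of the output $y^n$ is then symmetric
in the $\nu$ triples. With $D_m(y^n):=\langle y^n|D_m|y^n\rangle$, the success
probability equals
\[
 \E\sum_{y^n}V(y^n|x_0^n,\dots,x_\ell^n)\;\frac1\nu\sum_{i=0}^\ell
 \langle\psi_i,D_{m_i}(y^n)\psi_i\rangle .
\]
If the $m_i$ are distinct, the inner average is at most $1-\eta$. Therefore
\begin{equation}\label{eq:attack}
 \overline e(\cC,W)\ge\E\eta-\nu^2/M,
\end{equation}
and Lemma~\ref{lem:lower} gives the lower bounds on $\lambda_-$.

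\emph{Direct part.} Let $R<R'<C_r(W)$. Apply Proposition~\ref{prop:list} at a rate
between $R'$ and $C_r(W)$, and discard fewer than $L$ codewords. This gives a list
code with vanishing average list error, whose codewords are indexed by pairs
$(m,r)\in[M]\times[L]$ with $M\ge2^{nR'}$.

Give each $m$ an independent Haar distributed unitary $U_m$ on $\C^L$. To send
$m$, the sender measures her half of $\Phi_L$ in the basis
$(\overline{U_me_r})_r$ and transmits the codeword $(m,r)$, where $r$ is the
outcome. The receiver's share is then $U_me_r$. He applies the square root
measurement for the vectors $U_{m'}e_{r'}$ with $(m',r')$ on his list, and outputs
the first component of the result.

Let $\xi$ consist of $(m,r)$ and the list. It is independent of the labels, since
$r$ is equidistributed for every value of $U_m$. Let $f_\xi$ be the probability
that the measurement errs if $(m,r)$ is on the list, and zero otherwise.
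Lemma~\ref{lem:labels} applies, with $\mu$ the bound from Lemma~\ref{lem:upper} (or
$\mu=1$ if that bound exceeds one). So some fixed choice of the unitaries gives
average error at most $\mu+o(1)$. By Lemma~\ref{lem:avmax},
$\lambda_+(W,L,R)\le\mu$.
\end{proof}

\begin{remark}\label{rem:key}
If the users share only an equidistributed classical key with $L$ values, then
\eqref{eq:attack} holds with the $\psi_i$ drawn uniformly from an orthonormal
basis. In that case $\E\eta$ is at least half the probability that $\psi_0$ occurs
among $\psi_1,\dots,\psi_\ell$. The limiting error at positive rates is thus at
least $\frac12(1-(1-1/L)^\ell)$, which is $\ell/(2L)$ to leading order. This is
twice the value in Theorem~\ref{thm:classical}.
\end{remark}

\section{Conclusion}

On a symmetrizable AVQC, the purity of the receiver's share bounds the error of
every code from below, independently of blocklength, rate and channel dimensions.
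For Schmidt rank $L$, the least maximal error over all such channels and all codes
with at least two messages is exactly $\frac12(1-\sqrt{1-1/L})$. Thus the positive
entanglement rate which the codes of \cite{bjk} consume cannot be avoided on these
channels if the error is to decay exponentially, even for a single message bit.
Entanglement is nevertheless a better key than shared randomness of the same
dimension, already on classical channels.

We have not determined the leading constant for an individual AVQC with quantum
inputs. It also remains open whether the value $\eps(1/L^2)$ from
Example~\ref{ex:quantum} is a floor for all channels that are symmetrized by a
fully quantum jammer.

\appendix
\section{The selection lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:avmax}]
Put $M':=\lfloor M/n^2\rfloor$, and arrange $n^2M'$ of the messages in $n^2$ rows
of length $M'$. Shift each row cyclically by an independent equidistributed
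amount. Merge each of the first $\lceil2^{nR}\rceil$ columns into one new message,
by averaging its encoders and adding its decoding operators.

For a fixed column and fixed $s^n$, the error is at most the mean of $n^2$
independent random variables with values in $[0,1]$. For large $n$ this mean has
expectation at most
$\frac M{n^2M'}\overline e(\cC,\fI)\le\overline e(\cC,\fI)+\delta/3$. By
Hoeffding's inequality, it exceeds its expectation by more than $\delta/3$ with
probability at most $\mathrm e^{-2n^2\delta^2/9}$.

Choose a $\frac\delta{3n}$-net of $\fI$ in the diamond norm, of size polynomial in
$n$. There are only $2^{O(n\log n)}$ pairs consisting of a retained column and a
sequence from the net. So for large $n$ some choice of shifts is good for all of
them. Passing from the net to an arbitrary $s^n$ changes the error by at most
$\delta/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
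Fix $s^n$ and $\delta\in(0,1)$. Put $Y_{s^n}:=\E_\xi f_\xi(U)$, $q:=n^2$ and
$\theta:=q(\ell+1)/M$, which is less than one for large $n$. With independent
copies $\xi_1,\dots,\xi_q$ of $\xi$, and associated $m_i$ and $\Lambda_i$,
\[
 \E_UY_{s^n}^q=\E_{\xi_1,\dots,\xi_q}\,\E_U\prod_{i=1}^qf_{\xi_i}(U).
\]
Call $i$ bad if $m_i\in\Lambda_j$ for some $j\ne i$, and good otherwise. For good
$i$, the label $U_{m_i}$ occurs only in the $i$-th factor. Averaging over these
labels first shows that the inner expectation is at most $\mu^{(1-\delta)q}$,
provided at most $\delta q$ indices are bad.

Given $\xi_1,\dots,\xi_{i-1}$, the event $m_i\in\bigcup_{j<i}\Lambda_j$ has
probability at most $\theta$. So at least $\delta q/2$ of these events occur with
probability at most $2^q\theta^{\delta q/2}$. Reversing the order gives the same
bound for the events $m_i\in\bigcup_{j>i}\Lambda_j$. Hence
\[
 \E_UY_{s^n}^q\le\mu^{(1-\delta)q}+2^{q+1}\theta^{\delta q/2},
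\]
and consequently
\[
 \E_U\max_{s^n}Y_{s^n}\le\Big(\sum_{s^n}\E_UY_{s^n}^q\Big)^{1/q}
 \le|S|^{1/n}\big(\mu^{1-\delta}+4\theta^{\delta/2}\big).
\]
The right side tends to $\mu^{1-\delta}$ as $n\to\infty$, and $\delta$ was
arbitrary.
\end{proof}

\end{document}
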